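# When Censoring Is Free: The Exact Cost of Censoring in Learning Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Summary

Outcome weighted learning handles a censored survival time by replacing it with an unbiased weight. Its guarantees weaken as complete follow-up becomes rare, and are void when nobody is followed to the horizon $\tau$. We ask how much censoring actually costs, in minimax regret for restricted mean survival. When the censoring distribution is known, it costs nothing if and only if the censoring time is stochastically no smaller than a uniform variable on $(0,\tau)$. The minimax regret then equals its uncensored value at every sample size, for every class of rules and every model for the conditional means. For heavier censoring that does not depend on treatment, we find the exact asymptotic cost for every Vapnik–Chervonenkis class. It is attained by the doubly robust weight with a deliberately chosen working survival model, and has closed forms for exponential dropout and power-law accrual. Under positivity and simple randomization, the same constant is attainable with an unknown, covariate-free censoring distribution.

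**Keywords:** Censored data; Censoring unbiased transformation; Individualized treatment rule; Minimax regret; Restricted mean survival time

## 1. Introduction

Outcome weighted learning estimates a treatment rule by solving a classification problem in which patients are weighted by their outcomes (Zhao et al., 2012). Zhao et al. (2015) extended it to a survival time restricted to the end of the study, $\tau$, using inverse censoring weights or doubly robust weights. Their risk bound requires the probability of remaining uncensored at $\tau$ to be bounded away from zero. Related conditions appear in later work (Cui et al., 2017; Díaz et al., 2018). Yet when patients enter a trial continuously, the probability of being followed for its whole length is zero. The bounds do not say whether the resulting loss belongs to the problem or to the choice of weights.

Two literatures bear on this question. Unbiased transformations of censored times go back to Koul et al. (1981), Leurgans (1987) and Fan & Gijbels (1994). The best one for a given survival distribution is known (Robins & Rotnitzky, 1992; Rubin & van der Laan, 2007). Gill (1983) and Tian et al. (2020) showed that a restricted mean can remain estimable at the root-$n$ rate at the end of follow-up, and Tenkorang et al. (2026) bracket its variance inflation by inverse follow-up probabilities. These results concern a fixed survival distribution.

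For uncensored bounded outcomes, minimax regret is known exactly in simple problems, through a reduction to binary outcomes (Schlag, 2006; Stoye, 2009). Hirano & Porter (2009) analysed it through Gaussian limit experiments. For Vapnik–Chervonenkis classes, Kitagawa & Tetenov (2018) and Athey & Wager (2021) gave bounds that match up to constants. We know of no exact comparison of minimax regret with and without censoring.

We give such a comparison. There is a sharp threshold, uniform censoring on $(0,\tau)$, up to which censoring is free even in finite samples. Beyond it, the cost is the value of a game in which the analyst chooses a weight and nature chooses a survival distribution. For example, exponential dropout is free if at most 63% of patients who would survive to $\tau$ are lost. If 86% are lost, then asymptotically only 7% more patients are needed. The Gaussian limit, in the manner of Hirano & Porter (2009), is a tool here. The contributions are the threshold, the exact cost and its evaluation.

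## 2. Methodology

### 2·1. Value function and minimax regret

Let $X\in\mathcal X\subset\mathbb R^d$ be the covariates and $A\in\{-1,1\}$ the treatment. Treatment is assigned with known probability $\pi(a;X)$, bounded away from zero. Let $T\in[0,\tau]$ be the restricted survival time, whose distribution may have atoms. The censoring time $C$ is independent of $T$ given $(X,A)$, and $G(t\mid x,a)=\mathrm{pr}(C\ge t\mid X=x,A=a)$. We observe $n$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The following is assumed throughout.

**Assumption 1.** For each $(x,a)$, the function $G(\cdot\mid x,a)$ is continuous on $[0,\tau]$, equals one at zero, and is positive on $[0,\tau)$.

Write $\mu(x,a)=E(T\mid X=x,A=a)$ and $\delta(x)=\mu(x,1)-\mu(x,-1)$. We identify a rule with the set $D$ on which it recommends treatment 1. Its value is
$$V(D)=E\{\mu(X,-1)\}+E\{\delta(X)I(X\in D)\}.$$

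Fix $\pi$, the distribution of $X$, a reference class $\mathcal C$ of rules and a set $\mathcal M$ of mean functions. The minimax regret is
$$\mathfrak R_n(G)=\inf_{\hat D}\ \sup\ E\Big\{\sup_{D\in\mathcal C}V(D)-V(\hat D)\Big\},$$
where the middle supremum is over all conditional distributions of $T$ with $\mu\in\mathcal M$. The procedure $\hat D$ may use $G$, may be randomized, and may return a rule outside $\mathcal C$. The uncensored benchmark is $\mathfrak R_n(1)$.

### 2·2. Unbiased weights

We suppress $(x,a)$ when it is fixed. A weight $W=w(Y,\Delta)$ is *unbiased* if $E(W\mid T=t)=t$ for all $t\in[0,\tau]$. Let $t+e(t)$ be a working model for $E(T\mid T>t)$. Take the doubly robust weight of Zhao et al. (2015, equation (5)), with the augmentation signed as in Rubin & van der Laan (2007). After integration by parts it is
$$R_e=\int_0^Y\frac{dt}{G(t)}-\int_0^Ye(t)\,d\Big\{\frac1{G(t)}\Big\}+(1-\Delta)\frac{e(Y)}{G(Y)}.\tag{1}$$

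When $G$ is correct, $e$ is a free choice. The working model in which nobody dies before $\tau$ has $e(t)=\tau-t$ and gives
$$W_0=\tau-\frac{\Delta(\tau-Y)}{G(Y)},\tag{2}$$
with $0/0=0$. This is ordinary inverse weighting applied to the time lost, $\tau-T$. It stays in $[0,\tau]$ when
$$G(t)\ge1-t/\tau\qquad(0\le t\le\tau).\tag{3}$$

Under (3), the triples $(X,A,W_0)$ form a legitimate uncensored sample with the original mean function. Outcome weighted learning applies directly, and no shift is needed to remove negative weights. When equality holds in (3), $W_0=\tau(1-\Delta)$, so the censoring itself carries out the randomization to binary outcomes used by Schlag (2006).

### 2·3. The minimax working model

For general $G$, define
$$\sigma^2(G)=\inf_{W,\,m}\ \sup_{0\le t\le\tau}E\{(W-m)^2\mid T=t\},\qquad \mathrm{cost}(G)=\frac{4\sigma^2(G)}{\tau^2},\tag{4}$$
where $W$ ranges over unbiased weights and $m$ over the real line. The following procedure, made precise in the Appendix, will be shown to be asymptotically minimax when $G$ does not depend on treatment.

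*Step 1.* For each $x$, find a pair $\{W,m(x)\}$ attaining (4), and form the scores $\Gamma_i=A_i\{W_i-m(X_i)\}/\pi(A_i;X_i)$.

*Step 2.* Divide $\mathcal C$ into finitely many clusters of similar rules. Using a small fraction of the sample, keep from each cluster a rule that maximizes $\sum_i\Gamma_iI(X_i\in D)$.

*Step 3.* Sum the remaining scores over the cells generated by the retained rules, and assign treatment to the cells by a minimax rule for Gaussian observations.

## 3. Theoretical Results

The first result says exactly when censoring is free. All proofs are in the Appendix.

**Theorem 1.** *The following statements are equivalent.*

*(a) With probability one, $G(\cdot\mid X,A)$ satisfies (3).*

*(b) There is a weight $W=w(Y,\Delta,X,A)$ with values in $[0,\tau]$ that is unbiased for almost every $(x,a)$.*

*(c) $\mathfrak R_n(G)=\mathfrak R_n(1)$ for every $n$, every $\mathcal C$ and every $\mathcal M$.*

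*(d) $\mathfrak R_n(G)/\mathfrak R_n(1)\to1$ when $\mathcal C$ consists of the two constant rules and $\mathcal M$ is unrestricted.*

Censoring may depend on both covariates and treatment here. Smoothness, sparsity, margin and geometric noise conditions on the mean function are all choices of $\mathcal M$. Under (3), minimax results for such models therefore carry over to censored data with their constants unchanged.

To go beyond (3), let $F$ be a distribution on $[0,\tau]$ with $S=1-F$ and mean $\mu_F$. Its mean residual life is $e_F(t)=\int_t^\tau S(u)\,du/S(t)$, set to zero where $S(t)=0$. With $S(0-)=1$, put
$$\Sigma(F)=\int_{\{t:\,S(t)>0\}}\frac{e_F(t)^2\,S(t)}{S(t-)\,G(t)}\,dF(t).\tag{5}$$
This is the variance formula for the Kaplan–Meier restricted mean. The next lemma is the known efficiency result, in the form that we need.

**Lemma 1.** *If $T\sim F$, every unbiased weight has variance at least $\Sigma(F)$. If $\Sigma(F)<\infty$, then $R_{e_F}$ has mean $\mu_F$ and variance $\Sigma(F)$.*

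**Theorem 2.** *Let $\bar\sigma^2(G)=\sup_{t<\tau}(\tau-t)^2/G(t)$.*

*(a) We have $\sigma^2(G)=\sup_F\Sigma(F)$, and finitely supported $F$ suffice. If $\sigma^2(G)<\infty$, the infimum in (4) is attained by a weight of the form (1).*

*(b) We have $\bar\sigma^2(G)/4\le\sigma^2(G)\le\bar\sigma^2(G)$.*

*(c) We have $\mathrm{cost}(G)\ge1$, with equality if and only if (3) holds.*

By part (a), one working model, chosen from $G$ alone, does as well in the worst case as an oracle who knows the survival distribution.

Our main result converts this quantity into regret.

**Assumption 2.** The function $G(\cdot\mid x,a)=G_x$ does not depend on $a$. With probability one, $(\tau-t)^2/G_X(t)\to0$ as $t\uparrow\tau$, and $E\{\bar\sigma^2(G_X)\}<\infty$.

**Assumption 3.** The class $\mathcal C$ is countable, has finite Vapnik–Chervonenkis dimension, and contains two rules that disagree with positive probability. The set $\mathcal M$ is unrestricted.

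Countability only serves to avoid measurability issues. For a finite $\mathcal S\subset\mathcal C$, let $B_1,\ldots,B_K$ be the cells of positive probability in the partition generated by $\mathcal S$. Suppose that we observe independent $Z_k\sim N(\theta_k,\nu_k)$, with $\theta\in\mathbb R^K$ unknown, and choose $p\in[0,1]^K$ with loss
$$L(\theta,p)=\max_{D\in\mathcal S}\sum_{k:\,B_k\subset D}\theta_k-\sum_kp_k\theta_k .$$
Denote the minimax risk by $\rho(\mathcal S,\nu)$. For a measure $\nu$ on $\mathcal X$, take $\nu_k=\nu(B_k)$ and put $\rho(\nu)=\sup_{\mathcal S}\rho(\mathcal S,\nu)$.

**Theorem 3.** *Under Assumptions 2 and 3, $n^{1/2}\mathfrak R_n(G)\to\rho(\nu_G)\in(0,\infty)$, where*
$$\nu_G(B)=E\left\{\frac{I(X\in B)\,\sigma^2(G_X)}{\pi(1;X)\,\pi(-1;X)}\right\}.$$

The functional $\rho$ is rarely explicit, but it cancels in the comparison of interest.

**Corollary 1.** *Suppose that Assumption 3 holds and that $G$ depends on neither $x$ nor $a$. Then $\mathfrak R_n(G)=O(n^{-1/2})$ if and only if $\bar\sigma^2(G)<\infty$. If $(\tau-t)^2/G(t)\to0$ as $t\uparrow\tau$, then*
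$$\{\mathfrak R_n(G)/\mathfrak R_n(1)\}^2\to\mathrm{cost}(G).$$

Thus $n\times\mathrm{cost}(G)$ censored patients are asymptotically worth $n$ uncensored ones. The factor does not depend on the class of rules, the covariate distribution or the allocation probabilities.

The same constant can be reached without knowing $G$, by using the weight (1) with both working models estimated.

**Theorem 4.** *Suppose that Assumption 3 holds, that $G$ depends on neither $x$ nor $a$, that $\pi$ does not depend on $x$, and that $G(\tau)\ge\eta>0$. There is a procedure, depending on $G$ only through $\eta$, whose maximal expected regret is $\{1+o(1)\}\mathfrak R_n(G)$.*

*Remark 1.* Under (3), estimation of a covariate-dependent $G$ is also easy to control. Given an estimate $\hat G$ from independent data, use $\tilde G(t)=\max\{\hat G(t),1-t/\tau\}$ in (2). The weight stays in $[0,\tau]$. Its bias given $T=t$ is $(\tau-t)\{1-G(t)/\tilde G(t)\}$, which is at most $\tau|\hat G(t)-G(t)|$ in absolute value. For unrestricted $\mathcal M$, the attainable regret therefore exceeds $\mathfrak R_n(1)$ by at most
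$$\tau E\{|\hat G(T\mid X,A)-G(T\mid X,A)|/\pi(A;X)\}.$$
No positivity constant for censoring appears.

*Remark 2.* A change of time scale covers the outcome $u(T)$, for $u$ continuous and strictly increasing on $[0,\tau]$. Condition (3) becomes $G(t)\ge\{u(\tau)-u(t)\}/\{u(\tau)-u(0)\}$. For discounted life years, censoring is therefore free whenever its hazard does not exceed the discount rate. The unbounded outcome $\log T$ is not covered.

## 4. Examples

### 4·1. Staggered entry with dropout

Suppose that patients enter uniformly during $[0,\tau_0]$, the study ends at $\tau\ge\tau_0$, and dropout occurs at rate $\lambda$. Then $G(t)=\exp(-\lambda t)\min\{1,(\tau-t)/\tau_0\}$, so $G(\tau)=0$. Nevertheless, by Theorem 1, censoring is free if and only if
$$\lambda\tau\le\min\{1,\log(\tau/\tau_0)\}.$$

### 4·2. Closed forms for the cost

For two standard families the game can be solved completely. The first arises when cumulative enrolment grows as a power of calendar time until the study ends.

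**Theorem 5.** *(a) If $G(t)=(1-t/\tau)^\kappa$, then*
$$\mathrm{cost}(G)=\begin{cases}1,&0<\kappa\le1,\\ 4\big/\big[1+\{\kappa(2-\kappa)\}^{1/2}\big]^2,&1\le\kappa\le2,\\ \infty,&\kappa>2.\end{cases}$$

*(b) Let $G(t)=\exp(-\lambda t)$, $u=\lambda\tau$ and $\psi(z)=1+\log(1+z^2)+2\arctan z$ for $0\le z\le1$. Then*
$$\mathrm{cost}(G)=\begin{cases}1,&u\le1,\\ \{1+\psi^{-1}(u)\}^4/u^2,&1\le u\le\psi(1),\\ 8\exp(u-1-\pi/2)/u^2,&u\ge\psi(1)=1+\log2+\pi/2.\end{cases}$$

The cases $\kappa=1$ and $\kappa=2$ show that both constants in Theorem 2(b) are sharp. Table 1 evaluates part (b). Its last row is $4\{1/G(\tau)-1\}$, the variance of the inverse censoring weight $\Delta Y/G(Y)$ at $T=\tau$, divided by $\tau^2/4$. Most of the apparent worst-case loss is due to that choice of weight.

**Table 1.** Cost of exponential dropout at rate $\lambda$

| $\lambda\tau$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
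| $\mathrm{pr}(C<\tau)$ | 63% | 86% | 95% | 98% | 99% |
| $\mathrm{cost}(G)$ | 1 | 1·07 | 1·36 | 2·09 | 3·63 |
| Inverse censoring weight | 6·9 | 25·6 | 76·3 | 214 | 590 |

## 5. Discussion

The comparison made here is between worst cases. For a particular survival distribution, censoring usually does lose information. Theorem 1 says that under (3) the censored problem is still no harder than some uncensored problem with the same means. It need not apply to models that restrict the shape of the survival curves, such as proportional hazards.

The weight (2) can be used in existing software. Steps 2 and 3 serve to identify the constant and are not computationally efficient. We have not determined the exact regret constant beyond the threshold when censoring depends on treatment, since the least favourable distributions in the two arms may then have different means. Also open are the constant in the boundary case $\kappa=2$, where Assumption 2 fails, and the extension of Theorem 4 to covariate-dependent censoring.

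## Appendix

The converse in Theorem 1 uses Theorems 2 and 3, so these are proved first.

### Proof of Lemma 1

Write $e=e_F$, let $\Lambda_F$ be the cumulative hazard of $F$, and put $M_F(t)=I(T\le t)-\int_{[0,t]}I(T\ge s)\,d\Lambda_F(s)$. The function $t+e(t)$ starts from $\mu_F$ at $0-$ and has differential $e\,d\Lambda_F$. Integration by parts gives the standard representations (Efron & Johnstone, 1990; Robins & Rotnitzky, 1992)
$$T-\mu_F=-\int e\,dM_F,\qquad R_e-\mu_F=-\int I(C\ge t)\frac{e}{G}\,dM_F .$$

For $u$ with $S(u)>0$, define the bounded, centred variables
$$h_u(T)=-\int_{[0,u]}\frac eG\,dM_F,\qquad U_u=-\int_{[0,u]}I(C\ge t)\frac eG\,dM_F .$$
Optional stopping and the martingale isometry give
$$U_u=E\{h_u(T)\mid Y,\Delta\},\qquad E\{Th_u(T)\}=E(U_u^2)=\Sigma_u,\tag{A1}$$
where $\Sigma_u$ is the integral (5) over $[0,u]$.

If $W$ is unbiased with finite variance, then $E(WU_u)=E\{Wh_u(T)\}=\Sigma_u$. Hence $\mathrm{var}(W)\ge\Sigma_u$ by the Cauchy–Schwarz inequality. Let $u$ increase through $\{S>0\}$. Then $\Sigma_u\uparrow\Sigma(F)$, and if the limit is finite, $U_u\to R_e-\mu_F$ in mean square. □

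### Proof of Theorem 2

(a) Put $Q=1-G$ and $b(t)=w(t,0)-m$. Unbiasedness at $t<\tau$ means that $w(t,1)=m-y(t)/G(t)$, where
$$y(t)=m-t+\int_0^tb\,dQ .$$
Thus $(m,b)$ determines the weight, and
$$J(t)=E\{(W-m)^2\mid T=t\}=\int_0^tb^2\,dQ+\frac{y(t)^2}{G(t)}.\tag{A2}$$
With $e=Gb+y$, we have $w(t,0)-w(t,1)=e/G$, $w(0,1)=0$ and $dw(t,1)=dt/G-e\,d(1/G)$. So the weight has the form (1).

It suffices to control $t<\tau$. Suppose that $J\le s^2$ on $[0,\tau)$. If $G(\tau)>0$, extend the weight by continuity. If $G(\tau)=0$, then $|y|\le sG^{1/2}\to0$ as $t\uparrow\tau$, so $\int_0^\tau b\,dQ=\tau-m$ and $\int_0^\tau b^2\,dQ\le s^2$. In both cases the weight is unbiased at $\tau$ and satisfies the same bound there.

Lemma 1 gives $\sigma^2(G)\ge\sup_F\Sigma(F)$. For the converse, let $s^2$ be the supremum over finitely supported $F$, and assume that it is finite. Take a finite set $\mathcal T\subset[0,\tau)$ containing zero. For any $F$ on $\mathcal T$, the pair $(R_{e_F},\mu_F)$ has $\int J\,dF=\Sigma(F)\le s^2$. Each $J(t)$ is convex and continuous in $(m,b)\in\mathbb R\times L_2(Q)$, and $F$ ranges over a compact simplex. The minimax theorem therefore gives
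$$\inf_{m,b}\max_{t\in\mathcal T}J(t)\le s^2 .$$

We may set $b=0$ beyond $\max\mathcal T$. Then $m^2=J(0)$ and $\|b\|^2\le J(\max\mathcal T)$. It follows that, for $0<\varepsilon<1$, the sets
$$\{(m,b):\ m^2\le s^2+1,\ \|b\|^2\le s^2+1,\ \max_{t\in\mathcal T}J(t)\le s^2+\varepsilon\}$$
are nonempty and weakly compact. They have the finite intersection property as $\mathcal T$ and $\varepsilon$ vary. A common point has $J\le s^2$ on $[0,\tau)$.

(b) The upper bound follows from $e_F(t)\le\tau-t$ in (5). Equal masses at $t$ and $\tau$ give $\Sigma(F)=(\tau-t)^2/\{4G(t)\}$, which proves the lower bound.

(c) Taking $t=0$ above gives $\sigma^2(G)\ge\tau^2/4$. Under (3), the pair $(W_0,\tau/2)$ attains this value.

Suppose that (3) fails at $t\in(0,\tau)$. Let $F$ have mass $q$ at $t$, mass $r=1/2-qt/\tau$ at $\tau$, and the rest at zero. Its mean is $\tau/2$ and its variance is $\tau^2/4-qt(\tau-t)$. Censoring changes only the term of (5) at $t$, so
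$$\Sigma(F)-\frac{\tau^2}4=q(\tau-t)\left[\Big\{\frac1{G(t)}-1\Big\}\frac{(\tau-t)r}{q+r}-t\right].\tag{A3}$$
As $q\downarrow0$, the bracket tends to $(\tau-t)/G(t)-\tau>0$. □

### Two lemmas on the Gaussian problem

We use four properties of $\rho$.

First, scaling gives $\rho(\mathcal S,c\nu)=c^{1/2}\rho(\mathcal S,\nu)$.

Second, for $c\ge0$,
$$\nu_k'\le\nu_k+c\ \text{ for all }k\quad\Longrightarrow\quad\rho(\mathcal S,\nu')\le\rho(\mathcal S,\nu)+Kc^{1/2}.\tag{A4}$$
To see this, add noise to raise the variances to $\nu_k+c$, regard an independent $N(0,cI)$ component as part of the mean, and use $|L(\theta,p)-L(\theta',p)|\le\|\theta-\theta'\|_1$.

Third, when all $\nu_k>0$, the rules $p(\cdot)$ form a weak-star compact subset of $L_\infty$, on which the risk at each $\theta$ is continuous. Hence a minimax rule exists, and $\rho(\mathcal S,\nu)$ is the supremum of the minimax risks over finite sets of $\theta$.

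Fourth, under Assumption 3, $0<\rho(\nu)<\infty$ for every finite $\nu$ equivalent to the distribution of $X$. Finiteness follows by choosing the rule in $\mathcal S$ with the largest observed sum and applying Dudley's entropy bound. For positivity, take two rules that disagree on a cell, and let only that cell have a nonzero mean, equal to $\pm1$.

**Lemma A1.** *Let $(x,a)\mapsto F_{x,a}$ be measurable and take finitely many values, each finitely supported and nondegenerate. Suppose that $F_{x,1}$ and $F_{x,-1}$ have the same mean, and that $G(t\mid x,a)$ is uniformly bounded away from zero over the support points $t<\tau$ of $F_{x,a}$. Put*
$$v_0(x)=\sum_a\frac{\Sigma(F_{x,a})}{\pi(a;x)},\qquad\nu_0(B)=E\{v_0(X)I(X\in B)\},$$
*with $\Sigma(F_{x,a})$ computed under $G(\cdot\mid x,a)$. If $\mathcal M$ is unrestricted, then $\liminf n^{1/2}\mathfrak R_n(G)\ge\rho(\nu_0)$.*

*Proof.* Fix $\mathcal S$ and a finite set of values of $\theta$. Let $h_{x,a}$ and $U$ be the variables in (A1), with $u$ the second largest support point of $F_{x,a}$. They are uniformly bounded. For large $n$, define distributions
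$$dF^\theta_{x,a}(t)=\left\{1+\frac{\theta_k\,a\,h_{x,a}(t)}{n^{1/2}\nu_0(B_k)\,\pi(a;x)}\right\}dF_{x,a}(t)\qquad(x\in B_k).$$

By (A1), $\delta(x)=n^{-1/2}\theta_kv_0(x)/\nu_0(B_k)$ on $B_k$. So any rule $\hat D$ has regret at least $n^{-1/2}L(\theta,\hat p)$, where $\hat p_k=\nu_0(\hat D\cap B_k)/\nu_0(B_k)$.

Also by (A1), the likelihood ratio of one observation with $X\in B_k$ is
$$1+\frac{\theta_kAU}{n^{1/2}\nu_0(B_k)\,\pi(A;X)}.$$
The model is therefore locally asymptotically normal, with information $\mathrm{diag}\{1/\nu_0(B_k)\}$.

Each $\hat p_k$ is a test function. Along a subsequence, all their power functions converge on the finite parameter set. Pointwise limits of power functions are power functions in the limit experiment (van der Vaart, 1998, Theorem 15.1). Since $L$ is affine in $p$, the limiting risk is that of a Gaussian rule. Take suprema over finite parameter sets and over $\mathcal S$. □

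**Lemma A2.** *Let $\xi_1,\ldots,\xi_n$ be independent copies of a vector $\xi\in\mathbb R^K$ with at most one nonzero coordinate. Write $\theta$ for its mean and $\nu_k$ for the second moment of its $k$th coordinate. For each $\varepsilon>0$ there is a rule $\hat p$, not depending on the distribution of $\xi$, such that*
$$n^{1/2}E\{L(\theta,\hat p)\}\le\rho(\mathcal S,\nu)+\varepsilon+K(3\varepsilon)^{1/2}+o(1),$$
*uniformly over any family of distributions under which $\|\xi\|^2$ is uniformly integrable.*

*Proof.* Use $\lceil n^{1/2}\rceil$ observations to compute the sample mean $\hat\theta$ and sample second moments $\hat\nu_k$. Uniform integrability makes these uniformly consistent in $L_1$. Let $\tilde\nu_k$ be the multiple of $\varepsilon$ in $[\hat\nu_k+\varepsilon,\hat\nu_k+2\varepsilon)$.

Take a Gaussian minimax rule for the variances $\tilde\nu$. Modify it by setting $p_k(z)=I(z_k>0)$ whenever $|z_k|>\ell$, where $\ell=\sum_k\tilde\nu_k/\varepsilon$. Write $z=\vartheta+\zeta$, with $\vartheta$ the mean. The modification can increase the loss in coordinate $k$ only if $|\zeta_k|>\ell$, and then by at most $|\zeta_k|$. The Gaussian risk therefore rises by at most $\varepsilon$. The modified rule satisfies, for every $\vartheta$,
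$$0\le L\{\vartheta,p(\vartheta+\zeta)\}-\min_{p'}L(\vartheta,p')\le K\ell+\|\zeta\|_1,\tag{A5}$$
because coordinate $k$ contributes at most $|\vartheta_k|$, and contributes only if $|\vartheta_k|\le\ell+|\zeta_k|$.

Let $\bar\xi$ be the mean of the other $n'$ observations. Apply the modified rule to $n'^{1/2}\bar\xi$ plus an independent centred normal vector with covariance
$$\mathrm{diag}(\tilde\nu-\hat\nu)+\hat\theta\hat\theta^{\mathrm T}\succeq\varepsilon I .$$
The covariance of $\xi$ is $\mathrm{diag}(\nu)-\theta\theta^{\mathrm T}$, and the Lindeberg condition holds along every sequence of distributions in the family. Convolution with $N(0,\varepsilon I)$ turns weak convergence into convergence in total variation. Hence, given the first subsample, the total noise is within $o_p(1)$ of $N\{0,\mathrm{diag}(\tilde\nu)\}$ in total variation, uniformly over the family.

The envelope in (A5) is free of $\vartheta$ and has conditional second moment $O_p(1)$. So the conditional risk at $\vartheta=n'^{1/2}\theta$ is at most $\rho(\mathcal S,\tilde\nu)+\varepsilon+o_p(1)$. By (A5) it is also at most a constant times $1+\sum_k\hat\nu_k$, which is uniformly integrable. Take expectations and use (A4) and $n'/n\to1$. □

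### Proof of Theorem 3 and Corollary 1

*Lower bound.* Enumerate the nondegenerate finitely supported distributions with rational masses at rational multiples of $\tau$, starting with equal masses at $0$ and $\tau$. Among the first $j$, consider those for which $G_x\ge1/j$ at every support point below $\tau$. Let $F_{x,1}=F_{x,-1}$ be the first of these that maximizes $\Sigma$.

The finite sum (5) is continuous in the masses and locations. By Theorem 2(a), $\Sigma(F_{x,a})\uparrow\sigma^2(G_x)$ as $j\to\infty$. Lemma A1, monotone convergence and (A4) give $\liminf n^{1/2}\mathfrak R_n(G)\ge\rho(\mathcal S,\nu_G)$ for every $\mathcal S$.

*The scores.* Write $b$ in (A2) as $\tilde b\circ Q$, with $\tilde b\in L_2[0,1]$. The conditions $J(t)\le\sigma^2(G_x)$, for rational $t$, define a Borel set of triples $(x,m,\tilde b)$ with nonempty sections. The Jankov–von Neumann selection theorem provides an optimal pair that is measurable in $x$, up to a null set. The score of Step 1 then satisfies
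$$E(\Gamma\mid X)=\delta(X),\qquad E\{\Gamma^2I(X\in B)\}\le\nu_G(B).$$

We show that $\Gamma^2$ is uniformly integrable over all conditional distributions of $T$. For fixed $x$,
$$\sup_tE\{(W-m)^2I(|W-m|>\ell)\mid T=t\}\le\int b^2I(|b|>\ell)\,dQ+\sup_{t<\tau}\frac{y^2}{G}\,I\Big(\frac{|y|}G>\ell\Big).$$
If $G(\tau)>0$, then $y/G$ is bounded. If $G(\tau)=0$, then $y/G$ is bounded on compact subsets of $[0,\tau)$ and $y(t)=\tau-t-\int_t^\tau b\,dQ$. In that case Assumption 2 gives
$$\frac{|y(t)|}{G(t)^{1/2}}\le\frac{\tau-t}{G(t)^{1/2}}+\Big(\int_t^\tau b^2\,dQ\Big)^{1/2}\to0\qquad(t\uparrow\tau).$$
In both cases the supremum of the truncated second moments tends to zero as $\ell\to\infty$. It is at most $\sigma^2(G_x)$, so dominated convergence in $x$ proves the claim.

*Upper bound.* Fix $\alpha,\beta>0$. A Vapnik–Chervonenkis class is totally bounded, so $\mathcal C$ splits into finitely many clusters within which $\mathrm{pr}(X\in D\triangle D')\le\beta$. Carry out Step 2 with $N=\lfloor\alpha n\rfloor$ observations, with empirical measure $P_N$, and call the retained set $\mathcal S$. Then
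$$\sup_{\mathcal C}V-\max_{\mathcal S}V\le\sup_{D,D'}\big|(P_N-P)[\Gamma\{I(X\in D)-I(X\in D')\}]\big|,\tag{A6}$$
where $D$ and $D'$ belong to the same cluster.

The functions $\Gamma I(X\in D)$ have a finite uniform entropy integral and a uniformly square integrable envelope. For such a class, the empirical process is asymptotically equicontinuous uniformly in the underlying distribution, and its supremum is bounded in $L_2$ (van der Vaart & Wellner, 1996, Theorems 2.8.3 and 2.14.1). The variances in (A6) are at most $\nu_G(D\triangle D')$, which tends to zero uniformly as $\beta\to0$. For large $N$, the expectation of (A6) is thus at most $\omega(\beta)N^{-1/2}$, where $\omega(\beta)\to0$.

Now apply Lemma A2 to the remaining observations, with $\xi$ having coordinates $\Gamma I(X\in B_k)$. Assign treatment 1 to cell $k$ with probability $\hat p_k$. The number of cells is at most some $K_\beta$, and only finitely many loss functions $L$ can arise, so the lemma holds uniformly in $\mathcal S$. Therefore
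$$\limsup n^{1/2}\mathfrak R_n(G)\le\frac{\omega(\beta)}{\alpha^{1/2}}+\frac{\rho(\nu_G)+\varepsilon+K_\beta(3\varepsilon)^{1/2}}{(1-\alpha)^{1/2}} .$$
Let $\varepsilon$, $\beta$ and $\alpha$ tend to zero, in that order. This proves Theorem 3.

*The corollary.* The measure $\nu_G$ is $\mathrm{cost}(G)$ times its uncensored counterpart, so scaling gives the limit. If $\bar\sigma^2(G)<\infty$, then $E(\Gamma^2)$ is bounded, and the $L_2$ bound just quoted shows that maximizing the empirical score over $\mathcal C$ has regret $O(n^{-1/2})$. If $\bar\sigma^2(G)=\infty$, apply Lemma A1 with two-point distributions for which $\Sigma(F)\to\infty$. This gives $n^{1/2}\mathfrak R_n(G)\to\infty$. □

### Proof of Theorem 1

Statement (a) implies (b) through the weight (2).

Assume (b). The triples $(X_i,A_i,W_i)$ are an uncensored sample with outcomes in $[0,\tau]$ and mean function $\mu$. Their distribution belongs to the model, and every rule has the same regret under it. Hence $\mathfrak R_n(G)\le\mathfrak R_n(1)$. The reverse inequality holds because uncensored data can be censored artificially. This gives (c), which implies (d).

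Suppose that (a) fails. By continuity there are $t\in(0,\tau)$, a treatment $a$, a number $\varepsilon>0$ and a set $B$ of positive probability such that
$$\varepsilon\le G(t\mid x,a)\le1-t/\tau-\varepsilon\qquad(x\in B).$$
For this treatment and $x\in B$, let $F_{x,a}$ be the distribution in (A3), with $q$ so small that $\Sigma>\tau^2/4$ throughout $B$. Everywhere else, use equal masses at $0$ and $\tau$. All means equal $\tau/2$, so Lemma A1 applies, and
$$\nu_0(\mathcal X)>E[\tau^2/\{4\pi(1;X)\pi(-1;X)\}].$$
For the two constant rules there is a single cell, so $\rho(\nu)$ is a fixed positive multiple of $\nu(\mathcal X)^{1/2}$. Lemma A1, together with Theorem 3 for $G=1$, gives $\liminf\mathfrak R_n(G)/\mathfrak R_n(1)>1$. Thus (d) fails. □

### Proof of Theorem 4

Below, $c$ denotes constants depending only on $\tau$, $\eta$ and $\pi$. Put $H=1/G$, $\Lambda=-\log G$ and $q(t)=\mathrm{pr}(T\ge t)$. Set aside five disjoint subsamples, each of size $N=\lfloor\alpha n\rfloor$.

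*Estimating the censoring distribution.* In a subsample, let $N_C(t)$ count the censorings and let $\bar Y(t)$ be the number at risk. Define a Kaplan–Meier type estimator of $H$ by
$$\hat H(0)=1,\qquad d\hat H=\hat H_-\,\chi\,\frac{dN_C}{\bar Y},\qquad\chi(t)=I\{\bar Y(t)>0,\ \hat H(t-)\le2/\eta\}.$$
Then $\hat H\le4/\eta$. The relative error $M=G\hat H-1$ equals $M_1+M_2$, where
$$dM_1=G\hat H_-\chi\Big(\frac{dN_C}{\bar Y}-d\Lambda\Big),\qquad dM_2=-G\hat H_-(1-\chi)\,d\Lambda .$$

The process $M_1$ is a martingale, and $\bar Y(t)$ is binomial with success probability at least $\eta q(t)$. Hence $E(d\langle M_1\rangle)\le c\,d\Lambda/(Nq)$. If $\chi(t)=0$, then either $\bar Y(t)=0$ or the threshold has been crossed, in which case $M_1(t)>1$. So $\mathrm{pr}\{\chi(t)=0\}\le c/\{Nq(t)\}$. Since $\chi$ is nonincreasing, it follows that
$$E\{M(t)^2\}\le\frac c{Nq(t)}.\tag{A7}$$
For any bounded process $\varphi$ independent of the subsample, it also follows that
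$$E\Big|\int\varphi\,dM\Big|\le c\Big(E\int\frac{\varphi^2}{Nq}\,d\Lambda\Big)^{1/2}+c\,E\int\frac{|\varphi|}{Nq}\,d\Lambda .\tag{A8}$$

*Reducing the class.* Compute $\hat H'$, with relative error $M'$, from the first subsample. Carry out Step 2 on the second, using the bounded weight $\tau-\Delta(\tau-Y)\hat H'(Y)$ and $m=0$. This weight has bias $-(\tau-t)M'(t)$ given $T=t$. By Hölder's inequality, the bias adds to (A6) a term with expectation at most
$$c\beta^{1/3}\{E|M'(T)|^{3/2}\}^{2/3}\le c\beta^{1/3}N^{-1/2}.$$
Here we used (A7) and $E\{q(T)^{-3/4}\}\le4$, which holds because $\mathrm{pr}\{q(T)\le u\}\le u$. The extra term can be absorbed into $\omega(\beta)$.

*Estimating the residual life.* For a group $g=(k,a)$, let $I_g=I(X\in B_k,A=a)$ and $q_g(t)=E\{I_gI(T>t)\}\le q(t)$, with the cells held fixed. Let $F_g$ be the distribution of $T$ in the group and $e_g$ its mean residual life. From the third subsample, compute
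$$\hat q_g(t)=\hat H'(t)P_N\{I_gI(Y>t)\},\qquad\hat e_g(t)=\min\Big\{\tau,\ \frac{\int_t^\tau\hat q_g(u)\,du}{\hat q_g(t)}\Big\},$$
with $0/0=0$. By (A7), $E|\hat q_g(t)-q_g(t)|\le cN^{-1/2}$. Also
$$q_g(t)|\hat e_g(t)-e_g(t)|\le\tau|\hat q_g(t)-q_g(t)|+\int_0^\tau|\hat q_g-q_g|\,du,$$
so that
$$E\{q_g(t)|\hat e_g(t)-e_g(t)|\}\le cN^{-1/2}.\tag{A9}$$

*The doubly robust weight.* Compute a fresh $\hat H$, with relative error $M$, from the fourth subsample. For a new patient in group $g$, put
$$\hat W=\int_0^Y\hat H\,dt-\int_{(0,Y)}\hat e_g\,d\hat H+(1-\Delta)\hat e_g(Y)\hat H(Y).$$
This weight is bounded by $c$. Given the subsamples, Fubini's theorem yields
$$E\{I_g(\hat W-T)\}=\int q_gM\,dt-\int q_g\hat e_g\,dM=\int q_g(e_g-\hat e_g)\,dM .$$
By (A8) and (A9), this bias has mean absolute value at most $cN^{-3/4}$.

Next put $W_g=R_{e_g}$ and $\epsilon_g=(1+M)\hat e_g-e_g$. Since $d\hat H=H\,dM+(1+M)\,dH$,
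$$\hat W-W_g=\int_0^YMH\,dt-\int_{(0,Y)}\hat e_gH\,dM-\int_0^Y\epsilon_g\,dH+(1-\Delta)\epsilon_g(Y)H(Y).$$
Apply (A7) to the first term, (A8) to the second, and (A7) with (A9) to the last two. This gives $E(I_g|\hat W-W_g|)\le cN^{-1/2}$.

Within a group, $T$ and $C$ are independent. If $(W,m)$ attains (4), Lemma 1 shows that
$$E\{(W_g-m)^2\mid I_g=1\}=\Sigma(F_g)+(\mu_{F_g}-m)^2\le E\{(W-m)^2\mid I_g=1\}\le\sigma^2(G).$$
Moving $m$ to the nearest point of $[0,\tau]$ cannot increase the left-hand side.

Use the fifth subsample to choose $\hat m_k\in[0,\tau]$ minimizing the empirical second moment of
$$I(X\in B_k)\,A(\hat W-\hat m_k)/\pi(A).$$
This criterion is a quadratic whose coefficients are averages of bounded variables, so it is estimated uniformly to within $cN^{-1/2}$ in mean.

Take the displayed scores as the coordinates of $\xi$ for the remaining patients. They are bounded. Their means are $E\{\delta(X)I(X\in B_k)\}+O(N^{-3/4})$ and their second moments are at most $\nu_G(B_k)+O(N^{-1/2})$, with both remainders measured in $L_1$. Lemma A2, the Lipschitz property of $L$ and (A4) now give the upper bound of Theorem 3, with $1-5\alpha$ in place of $1-\alpha$.

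All bounds are uniform over $G$ with $G(\tau)\ge\eta$. Letting $\varepsilon$, $\beta$ and $\alpha$ decrease slowly with $n$ gives a single procedure with maximal expected regret at most $\{\rho(\nu_G)+o(1)\}n^{-1/2}$. Theorem 3 completes the proof. □

### Proof of Theorem 5

Let $G$ have hazard $\lambda(t)$. For a distribution $F$, take $e=e_F$ and the pair $(R_e,\mu_F)$. Since $b=(e-y)/G$, differentiation in (A2) gives
$$y(0)=\mu_F,\qquad y'=\lambda(e-y)-1,\qquad GJ'=\lambda e^2-2y .\tag{A10}$$
Suppose that $J$ attains a finite maximum at $F$-almost every $t$. Then
$$\sigma^2(G)\le\max J=\int J\,dF=\Sigma(F)\le\sigma^2(G),$$
so $\sigma^2(G)=\max J$. We exhibit such an $F$ for each family. The cases of cost one follow from Theorem 2(c), and the case $\kappa>2$ from Theorem 2(b).

(a) Rescale so that $\tau=1$, and let $1<\kappa<2$, so that $\lambda(t)=\kappa/(1-t)$. Put $r=\{\kappa(2-\kappa)\}^{1/2}$ and $\gamma=2/(\kappa+r)$. Then $\gamma<1$, $\kappa\gamma/2<1$ and
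$$\kappa(\kappa-1)\gamma^2/2-\kappa\gamma+1=0 .$$
Let $S(t)=(\kappa\gamma/2)(1-t)^{1/\gamma-1}$ for $0\le t\le1$. This distribution has $e(t)=\gamma(1-t)$ and $\mu_F=\kappa\gamma^2/2=1/(1+r)$.

By the quadratic identity, $y(t)=\kappa\gamma^2(1-t)/2$ solves (A10), and then $J'=0$. Hence $\sigma^2(G)=J(0)=(1+r)^{-2}$.

By (5), $\sigma^2(G)$ is nondecreasing in $\kappa$, so it is at least one at $\kappa=2$. Theorem 2(b) shows that it is at most one there.

(b) Rescale so that $\lambda=1$ and $\tau=u>1$. Put $t_1=\max\{0,\tau-\psi(1)\}$. On $[t_1,\tau-1]$, define $z=\psi^{-1}(\tau-t)$ and $e=1+z$. Then
$$e'=-\frac{1+z^2}{2(1+z)}\ge-\frac12 .$$

Let $F$ have mass $1-e(t_1)/2$ at zero, hazard $(1+e')/e>0$ on $(t_1,\tau-1)$, and all its remaining mass at $\tau$. The mass at zero vanishes if $t_1>0$. Since $e(\tau-1)=1$, the function $e$ is the mean residual life of $F$ on $[t_1,\tau-1]$. We examine three intervals.

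If $t_1>0$, then on $[0,t_1]$ we have $y=e=2+t_1-t$ and $GJ'=e^2-2e\ge0$. So $J$ increases to $J(t_1)=4\exp(t_1)$, and $y(t_1)=2=e(t_1)^2/2$. If $t_1=0$, then $y(0)=\mu_F=e(0)^2/2$ by the choice of the mass at zero.

On $[t_1,\tau-1]$, the function $y=e^2/2$ solves (A10), because both $ee'$ and $e-e^2/2-1$ equal $-(1+z^2)/2$. So $J$ is constant there.

On $[\tau-1,\tau]$, write $s=\tau-t$. Then $e=s$, $y=s-\exp(s-1)/2$, and $b$ is constant. It follows that
$$J(t)-J(\tau)=\frac{y^2-b^2G^2}{G}=\frac{s\{s-\exp(s-1)\}}{G}\le0,$$
with equality at $s=1$.

Thus $J$ is maximal on the support of $F$. Its maximum is $\{1+\psi^{-1}(u)\}^4/4$ if $u\le\psi(1)$, and $4\exp\{u-\psi(1)\}=2\exp(u-1-\pi/2)$ otherwise. Multiplying by $4/u^2$ gives the stated cost. □
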